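# A Sublinear Width-Independent Quantum Algorithm for Mixed Packing and Covering

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a quantum algorithm that solves mixed packing and covering linear programs to relative error $\epsilon$, at a cost that does not depend on the width.

On an instance with $m$ constraints, $n$ variables and $N$ non-zero coefficients, it outputs an explicit solution or an explicit certificate of infeasibility in time
$$\tilde O\Big(\sqrt{N(m+n)/\epsilon}\;+\;(m+n)/\epsilon\Big).$$

We also prove that $\Omega(\min\{N,\sqrt{N(m+n)/\epsilon}\})$ quantum queries are necessary. As a function of $N$, $m+n$ and $\epsilon$, the running time is therefore optimal up to logarithmic factors whenever $\epsilon\ge(m+n)/N$. Every classical algorithm needs time $\Omega(N)$.

The main new ingredient is a multiplicative-weights method damped by hysteresis. It converges in $\tilde O(1/\epsilon)$ rounds, although a typical round computes its matrix-vector products only to inverse-polylogarithmic precision.

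## 1. Background

A *mixed packing and covering problem* asks for $x\ge0$ with $Px\le\mathbf 1$ and $Cx\ge\mathbf 1$, where $P$ and $C$ are non-negative. An algorithm is *width-independent* if its cost does not depend on the magnitudes of the coefficients. Throughout, $r=m+n$, and $\tilde O$ hides factors polylogarithmic in $r/\epsilon$.

Building on Luby and Nisan [19], Young [25] gave the first width-independent algorithms for mixed problems. His stated sequential bound is $O(md\log(m)/\epsilon^2)$, where $d$ bounds the number of non-zeros in a column, and his parallel time is $\tilde O(\epsilon^{-4})$. Later sequential bounds are $\tilde O(N/\epsilon^2)$ [26] and $\tilde O(N/\epsilon+m/\epsilon^2+n/\epsilon^3)$ [12]. The parallel time was reduced to $\tilde O(\epsilon^{-3})$ in [20]. The algorithm of [7] takes $\tilde O(N/\epsilon)$ times the largest number of non-zeros in a row.

For pure packing or pure covering, the known bounds include $\tilde O(N+r/\epsilon^2)$ [17] and $\tilde O(N/\epsilon)$ [1, 23]. Diakonikolas and Kornowski [13] recently obtained the latter deterministically and in parallel. They also showed that deterministic methods based on matrix-vector products need $\Omega(1/\epsilon)$ of them.

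Quantum algorithms can avoid reading the whole input. Those for zero-sum games [3, 8, 27] have additive error, so for relative error their cost grows polynomially with the width. Quantum interior-point methods [5] help when the constraints greatly outnumber the variables. The closest earlier work is by Objois and Vladu [21], who treat mixed problems with very many covering constraints. They sample those constraints quantumly and solve $\tilde O(1/\epsilon)$ subproblems classically, each containing all of $P$. On very lopsided instances these methods can be faster than ours.

Our contribution is the width-independent time bound $\tilde O(\sqrt{Nr/\epsilon}+r/\epsilon)$ (Corollary 2), together with a lower bound (Lemma 8). The time bound is never worse than $\tilde O(N+r/\epsilon)$. As far as we know, it is new even for pure problems.

For comparison, merely *checking* a given $x$ with the optimal quantum summation routine [4] costs $\tilde O(\sqrt{Nr/\epsilon})$. Calling that routine in every round of an accelerated method would lose a factor $1/\epsilon$. We therefore need a method that tolerates much coarser products.

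We borrow the following ideas:

- the *play operator* from the theory of hysteresis [10];
- paying for errors with the players' own movement, as in optimistic learning [22];
- estimating *differences* of iterates, as in variance reduction [11], which [27] combines with quantum mean estimation;
- working on several time scales, as in sliding methods [18] and binary-tree counters [15], with errors summed scale by scale as in L. C. Young's inequality [24];
- finding the large terms of a sum by quantum search and estimating the rest [4].

Section 2 gives a generic algorithm, which involves nothing quantum. Section 3 implements it, and Section 4 proves the lower bound.

## 2. Mixed Packing and Covering

We solve the following problem.

**Approximate Mixed Packing and Covering.** *Given non-negative $P,C$ and $\epsilon\in(0,1)$, find either a vector $x\ge0$ with $Px\le(1+\epsilon)\mathbf 1$ and $Cx\ge\mathbf 1$, or a certificate $z=(z^P,z^C)\ge0$ with*
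$$C^\top z^C\le P^\top z^P\qquad\text{and}\qquad\|z^C\|_1>\|z^P\|_1 .$$

A certificate proves infeasibility, since a feasible $x$ would give $\|z^C\|_1\le z^C\cdot Cx\le z^P\cdot Px\le\|z^P\|_1$. Other positive right-hand sides are handled by scaling each coefficient as it is read.

Let $W$ be $P$ stacked on $C$. The index $i$ always denotes a row of $W$ and $j$ a column. A *line* is a row or a column. Put $\chi_i=1$ for packing rows and $\chi_i=-1$ for covering rows. For a sequence $f$ and an interval $I$, let $\operatorname{osc}_If=\max_If-\min_If$. Set
$$L=\max\{L_0,\lceil\log_2(r/\epsilon)\rceil\},\qquad\alpha=L^{-6},\qquad\eta=L^{-10},\qquad T=\lceil L^{13}/\epsilon\rceil .$$
Here $L_0$ is a sufficiently large absolute integer constant; in particular $T<4^L$. In this section, the constants hidden by $O(\cdot)$ and $\lesssim$ do not depend on $L_0$.

**Preprocessing.** Let $\kappa_j=\max_iP_{ij}$. If $\kappa_j>0$, put $x^0_j=\epsilon/(2n\kappa_j)$. Otherwise let $x^0_j$ be the reciprocal of the least non-zero entry of column $j$, or $0$ if there is none. Discard every covering row that has an entry with $C_{ij}x^0_j\ge1$. Then discard the columns with $\kappa_j=0$, which are now empty.

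The vector $x^0$ satisfies the discarded rows, and $Px^0\le(\epsilon/2)\mathbf 1$. A certificate for the remaining instance, padded with zeros, is one for the original. In the remaining instance,
$$\textstyle\sum_iC_{ij}\le 2mn\kappa_j/\epsilon\le4^L\kappa_j.\tag{1}$$

Each line will have a multiplicative weight, controlled by the following device.

**Definition 1.** A *tracker* stores a *level* $s\ge0$ and *followers* $s^{(2)},\dots,s^{(L)}$, all initially $0$. When the level moves, each follower $s^{(k)}$ moves the least distance that keeps it within $2^{-k}$ of the level. The *charge* is $\Gamma=s+\sum_ks^{(k)}$.

To *feed* the tracker a real number $g$, move the level so that the charge changes by $g$. If this would require a negative level, move the level to $0$ instead.

After inputs $g_1,\dots,g_\tau$ with resulting levels $s_1,\dots,s_\tau$, the tracker's *wealth* is $Q=1+\sum_t(e^{s_t}-1)g_t$.

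The new charge is a strictly increasing, piecewise-linear function of the new level, with $O(L)$ pieces. So feeding is well defined and takes $\tilde O(1)$ time.

The generic algorithm is in Figure 1. In round $t$ the columns play a vector $x_t$ and the rows answer with $y_t$. The *violations* and *profits* are
$$g_{t,i}=\chi_i\big((Wx_t)_i-1\big),\qquad h_t=C^\top y^C_t-P^\top y^P_t .$$
The trackers receive only estimates $\hat g_t$ and $\hat h_t$, specified below. A *rough estimate* of $A$ means a number in $[A,2A]$.

---

**in:** preprocessed $P,C$, and $\epsilon$  
**out:** an approximate solution or a certificate

0. Set the *caps* $u_i=1$ for packing rows, $u_i=4^{-L}$ for covering rows, and $v_j=1$. Set each *scale* $w_j$ to twice a rough estimate of $(W^\top u)_j$. Give every line a new tracker. Denote the levels by $s_i$ and $\sigma_j$.
1. For $t=1,\dots,T$, do steps 2–6.
2. Put $x_{t,j}=(e^{\sigma_j}-1)/(nw_j)$. Row $i$ is *active* in this round if now $u_i\ge1$, and *waiting* otherwise.
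3. For each active row: feed its tracker $\eta\hat g_{t,i}$, put $y_{t,i}=e^{s_i}-1$, and double $u_i$ while $u_i<e^{s_i}$.
4. For each waiting row: estimate $u_i(Wx_t)_i$ within $\pm1$. If the estimate exceeds 2, put $y_{t,i}=0$. Otherwise *bid* $y_{t,i}=u_i$. Double $u_i$ after every $(1/\eta)$-th bid of this row.
5. For each column: get a rough estimate $\tilde A$ of $(W^\top u)_j$. If $\tilde A>w_j$, put $w_j=2\tilde A$ and replace the tracker by a new one. In either case, feed the tracker $\alpha\hat h_{t,j}/w_j$, and double $v_j$ while $v_j<e^{\sigma_j}/n$.
6. If $\|u\|_1+\|v\|_1>rL^6$, let $Y=y_1+\dots+y_t$ and return the certificate
$$z^P=Y^P+2L^9u^P,\qquad z^C=Y^C-L^9(u^C-4^{-L}\mathbf 1).$$
7. Return the solution $x^0+\frac1{(1-\epsilon/10)T}\sum_{t=1}^Tx_t$.

**Figure 1.** Generic algorithm.

---

The idea is that rows and columns play a zero-sum game, apart from the right-hand sides. If their total wealth grows large, the rows' plays yield a certificate. If not, all levels stay $O(L)$, and the average of the $x_t$ is nearly feasible. Because of its followers, a tracker gains wealth whenever it oscillates, on any time scale. These gains pay for the estimation errors. The bids make a covering row accumulate enough weight to keep $z^C$ non-negative.

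Write $u_t,v_t,w_t,s_t,\sigma_t$ for the values at the end of round $t$, with $t=0$ for the initial values. Put $y_0=0$ and $h_0=0$. Define
$$\xi_{t+1,j}=\frac{e^{\sigma_{t,j}}}{nw_{t,j}},\qquad x_{t+1,j}=\xi_{t+1,j}-\frac1{nw_{t,j}},$$
also when $t$ is the last round. Caps and scales never decrease. Directly from the algorithm,
$$W^\top u_t\le w_t\le4W^\top u_t,\qquad 0\le y_t\le u_t,\qquad 0\le x_{t,j}\le\xi_{t,j}\le v_{t-1,j}/w_{t-1,j}.\tag{2}$$
Since $w_{t-1,j}\ge W_{ij}u_{t-1,i}$, we also have
$$(W\xi_t)_i\le(Wx_t)_i+1/u_{t-1,i}.\tag{3}$$

**The estimates.** Associate a sequence $f$, with $f_0=0$, to each line. For column $j$, let $f_t=h_{t,j}$. For row $i$, let $f_t=(Wx_t)_i$ if the row is active in round $t$, and $f_t=0$ otherwise.

Each round $c\ge1$ defines a *block*. Its *length* $\ell$ is the largest power of two dividing $c$, and its ends are $a=c-\ell$ and $b=c+\ell$. The letters $\ell,a,b$ always refer to the block $c$ at hand. At most $2L$ lengths occur. Put
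$$\phi_c=f_c-f_a,\qquad\bar\phi_c=\frac1\ell\sum_{a<t\le c}(f_t-f_a).$$
The blocks with $c\le t<b$ are those obtained from $t$ by zeroing low-order bits. For each of them, $a$ is the next smaller such number, or $0$. Telescoping $f_c$ and $\sum_{t'\le c}f_{t'}+(t-c)f_c$ along this chain gives
$$f_t=\sum_{c:\,c\le t<b}\phi_c,\qquad F_t:=\sum_{t'\le t}f_{t'}=\sum_{c:\,c\le t<b}\big(\ell\bar\phi_c+(t-c)\phi_c\big).\tag{4}$$

In round $c$, the algorithm estimates $\phi_c$ and $\bar\phi_c$ for each line. Substituting the estimates into the formula for $F_t$ gives a number $\hat F_t$. With $\hat f_t=\hat F_t-\hat F_{t-1}$, row $i$ uses $\hat g_{t,i}=\chi_i(\hat f_t-1)$, and column $j$ uses $\hat h_{t,j}=\hat f_t$.

**Definition 2.** Measure the movement during a block by
$$\delta_{c,j}=\max_{a\le t\le c}\frac{(x_{t,j}-x_{a,j})^2}{\xi_{t,j}+\xi_{a,j}}\quad(a\ge1),\qquad\gamma_{c,i}=\max_{a\le t\le c}\frac{(y_{t,i}-y_{a,i})^2}{u_{c,i}}.$$
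The *tolerance* of column $j$ is $\theta_{c,j}=\sqrt{w_{c,j}(W^\top\gamma_c)_j}$. The tolerance of row $i$ is
$$\theta_{c,i}=\begin{cases}0&\text{if the row is waiting in round }c,\\ \min\{1,\sqrt{(W\delta_c)_i}\}&\text{if }a\ge1\text{ and it is active in round }a,\\ 1&\text{otherwise.}\end{cases}$$
The generic algorithm may use any estimates of $\phi_c$ and $\bar\phi_c$ with error at most $\theta_c/(4L\ell)$.

The errors may be adversarial. For each line, $\hat F_t-F_t=\sum_cE^c_t$, where $E^c_t$ is affine in $t$ on $[c,b)$, vanishes elsewhere, and has absolute value at most $\theta_c/(2L)$. In particular $E^c$ has total variation at most $\theta_c$. Since $\gamma_c\le u_c$, we have $\theta_{c,j}\le w_{c,j}$. Hence
$$|\hat F_t-F_t|\le1\ \text{ for a row},\qquad|\hat F_t-F_t|\le w_{t,j}\ \text{ for column }j.\tag{5}$$

The analysis begins with a single tracker.

**Lemma 1 (wealth bounds oscillation).** *For a tracker fed at most $T$ inputs $g_t$, with final wealth $Q$:*

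*(a) $s_t-s_{t-1}\le\max\{g_t,0\}$.*

*(b) Any run of consecutive inputs ending with $g_t$ sums to at most $Ls_t+1$. If $s_t>0$, then $g_t\ge-(Ls_{t-1}+1)$.*

*(c) $Q\ge1$ and $\max_te^{s_t}\lesssim Q$. For every family of time intervals with disjoint interiors, $\sum_I(\operatorname{osc}_Ie^{s/2})^2\lesssim Q$.*

**Proof.** A follower moves down only to $s+2^{-k}$, so it stays non-negative. Thus $0\le\Gamma\le Ls+1$. Also $\Gamma_t-\Gamma_{t-1}\ge g_t$, with equality if $s_t>0$, and followers move only in the direction of the level. This gives (a) and (b).

For (c), let $\psi(p)=e^p-1-p$, which is convex and non-negative. Write $\Delta$ for the change in step $t$. The wealth increases by $(e^{s_t}-1)\Delta\Gamma$, because either $\Delta\Gamma=g_t$ or $s_t=0$. By convexity, $(e^{s_t}-1)\Delta s\ge\Delta\psi(s)$. For a follower $p=s^{(k)}$, convexity likewise gives
$$(e^{s_t}-1)\Delta p\ge\Delta\psi(p)+(e^{s_t}-e^{p_t})\Delta p .$$
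If $\Delta p<0$, then $p_t>s_t$ and the last term is positive. If $\Delta p>0$, then $s_t=p_t+2^{-k}$, and the last term is at least $2^{-k}e^{p_t}\Delta p\ge2^{-k}\Delta e^p$.

Let $V_k$ be the total variation of $\exp s^{(k)}$. This sequence starts at its minimum, so at least half of its variation is upward. Summing over the steps,
$$\textstyle Q\ge1+\frac12\sum_k2^{-k}V_k .$$
In particular, $e^{s_t}\le e^{1/4}(1+V_2)\lesssim Q$.

Now take an interval $I$, and put $M=\max_Is$ and $\omega=\min\{1,\operatorname{osc}_Is\}$. Then $(\operatorname{osc}_Ie^{s/2})^2\le e^M\omega^2$. The intervals with $\omega<4\cdot2^{-L}$ contribute at most $16T4^{-L}\max_te^{s_t}\lesssim Q$ in total.

For any other interval, choose $k\in[2,L]$ with $\omega/8<2^{-k}\le\omega/4$. Within $I$, follower $k$ takes a value at least $M-2^{-k}$ and a value at most $M-3\cdot2^{-k}$. So $I$ contributes $\Omega(e^M\omega^2)$ to $2^{-k}V_k$. Summing over $I$ proves (c). ∎

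Next we show that nothing grows abruptly.

**Lemma 2.** *In every executed round $t$:*

*(a) $u_t\le2u_{t-1}$, $v_t\le2v_{t-1}$, $w_t\le8w_{t-1}$, and $\|u_t\|_1+\|v_t\|_1\le2rL^6$. All levels are at most $3L$. Each cap and scale has changed $O(L)$ times.*

*(b) If row $i$ is active and $y_{t,i}>0$, then $(W\xi_t)_i\lesssim L^2/\eta$.*

**Proof.** The algorithm did not stop before round $t$. So all earlier caps are at most $rL^6$, and all earlier levels are at most $3L$.

By (2) and (5), each input to a column tracker is at most $3\alpha$, and each input to a covering row's tracker is at most $3\eta$. Replacing a tracker only lowers $\xi$. Hence Lemma 1(a) gives $\xi_{t'+1}\le e^{3\alpha}\xi_{t'}$ for all $t'$.

Let $i$ be a packing row and $\rho=(W\xi_t)_i$. If $t\le1/\alpha$, then $\rho\le e^3(W\xi_1)_i\le e^3$ by (3). Otherwise (3) gives $(Wx_{t'})_i\ge e^{-3}\rho-1$ in each of the preceding $1/\alpha$ rounds. Applying (5) and Lemma 1(b) to those rounds,
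$$\eta\big((e^{-3}\rho-2)/\alpha-2\big)\le3L^2+1 .$$
In both cases $\rho\lesssim L^6$. This proves (b) for packing rows and shows that their input in round $t$ is at most $O(L^{-4})$.

Thus no level rises by more than $1/2$ in round $t$, and each cap at most doubles. The bound on $w_t$ follows from (2), and the levels are at most $\ln(2nrL^6)\le3L$. Each cap or scale grows by a factor $2^{O(L)}$ in all, and at least doubles when it changes. This proves (a).

For a covering row with $s_{t,i}>0$, Lemma 1(b) and (5) give $\eta(3-(Wx_t)_i)\ge-(3L^2+1)$. With (3), this proves (b). ∎

Let $\tau$ be the last executed round and $Y=\sum_{t\le\tau}y_t$. Let $Q_i$ be the final wealth of row $i$'s tracker, regarding it as fed zeros while the row waits. Put $\mathcal R=\sum_iQ_i$. Let $\mathcal S$ be $1/n$ times the total wealth of all column trackers ever used. The potential is
$$\Phi=\mathcal R/\eta+\mathcal S/\alpha .$$
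The central lemma says that errors account for only a small part of $\Phi$.

**Lemma 3.** $\ \|Y^C\|_1-\|Y^P\|_1\ge\Phi/2-O(rL^{11})$.

**Proof.** The terms involving $W$ cancel in the identity
$$\textstyle\|Y^C\|_1-\|Y^P\|_1=\sum_{t\le\tau}(y_t\cdot g_t+x_t\cdot h_t).$$
Write $y_t=y'_t+y''_t$, where $y'_t$ holds the bids and $y''_{t,i}=e^{s_{t,i}}-1$. A row bids at most $2L/\eta$ times, and each bid has $y'_{t,i}g_{t,i}\ge-3$. There are $O(nL)$ column trackers, so the definition of wealth gives
$$\textstyle\sum_{t\le\tau}(y''_t\cdot\hat g_t+x_{t+1}\cdot\hat h_t)\ge\Phi-m/\eta-O(L/\alpha).$$
To pass between these two sums, we must account for the estimation errors and for the delay $\sum_t(x_{t+1}-x_t)\cdot h_t$. Expanding $h_t$ by (4), we obtain
$$\|Y^C\|_1-\|Y^P\|_1\ge\Phi-O(rL^{11})-\sum_{c\le\tau}\Big(\sum_iD_{c,i}+\sum_jD_{c,j}\Big),\tag{6}$$
where
$$\begin{aligned}D_{c,i}&=\Big|\sum_{t\le\tau}y''_{t,i}(E^c_{t,i}-E^c_{t-1,i})\Big|,\\ D_{c,j}&=\Big|\sum_{t\le\tau}x_{t+1,j}(E^c_{t,j}-E^c_{t-1,j})\Big|+|\phi_{c,j}|\,\big|x_{\min\{b,\tau+1\},j}-x_{c,j}\big|.\end{aligned}$$
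By Cauchy–Schwarz and (2), $|\phi_{c,j}|\le\sum_iW_{ij}\sqrt{u_{c,i}\gamma_{c,i}}\le\theta_{c,j}$.

Call block $c$ *calm* for row $i$ if $a\ge1$, $b\le\tau$ and $u_{a-1,i}=u_{b,i}$. Call it calm for column $j$ if $a\ge1$, $b\le\tau$ and $w_{a-1,j}=w_{b,j}$. In a calm block the increments of $E^c$ sum to zero, so only the oscillation of $y''$ or $x$ matters.

*Blocks that are not calm.* By Lemma 2, each line has $O(L)$ such blocks of each length. For these, $D_{c,i}\le u_{\tau,i}$ and
$$D_{c,j}\le2w_{c,j}\max_{t\ge c}x_{t,j}\le2w_{c,j}v_{\tau,j}/w_{c-1,j}\le16v_{\tau,j}.$$
Their total is $O(L^2\cdot rL^6)=O(rL^8)$.

*Movement of the columns.* If $c$ is calm for $j$, put $\omega_{c,j}=\operatorname{osc}_{[a,b+1]}\sqrt{\xi_j}$. All these values of $\xi_j$ come from one tracker, and
$$w_{c,j}\omega_{c,j}^2=\tfrac1n\big(\operatorname{osc}_{[a-1,b]}e^{\sigma_j/2}\big)^2 .$$
For each length, the intervals $[a-1,b]$ split into two families with disjoint interiors. So Lemma 1(c) gives
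$$V:=\sum_{(c,j)\text{ calm}}w_{c,j}\omega_{c,j}^2\lesssim L\mathcal S.\tag{7}$$

*Calm blocks of rows.* If the row is waiting in round $a$, it waits throughout the block and $D_{c,i}=0$. Otherwise $e^{s_i}\le u_{a-1,i}$ on $[c,b]$, so
$$\begin{aligned}D_{c,i}\le\theta_{c,i}\operatorname{osc}_{[c,b]}e^{s_i}&\le2\sqrt{u_{a-1,i}(W\delta_c)_i}\;\operatorname{osc}_{[c,b]}e^{s_i/2}\\&\le u_{a-1,i}(W\delta_c)_i+\big(\operatorname{osc}_{[c,b]}e^{s_i/2}\big)^2 .\end{aligned}$$
The second terms total $O(L\mathcal R)$ by Lemma 1(c). For a fixed block, the first terms sum to at most $\sum_jw_{a-1,j}\delta_{c,j}$ by (2). If $c$ is calm for $j$, then $x_{t,j}-x_{a,j}=\xi_{t,j}-\xi_{a,j}$, so $\delta_{c,j}\le2\omega_{c,j}^2$. If not, then $\delta_{c,j}\le\max_{[a,c]}\xi_j\le v_{\tau,j}/w_{a-1,j}$. Hence the calm blocks of rows total $O(L\mathcal R+V+rL^8)$.

*Calm blocks of columns.* Let $M_{c,j}=\max_{[a,b+1]}\xi_j$. Then
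$$\begin{aligned}D_{c,j}\le2\theta_{c,j}\operatorname{osc}_{[a,b+1]}\xi_j&\le4\omega_{c,j}\sqrt{w_{c,j}M_{c,j}(W^\top\gamma_c)_j}\\&\le2L^4w_{c,j}\omega_{c,j}^2+2L^{-4}M_{c,j}(W^\top\gamma_c)_j .\end{aligned}\tag{8}$$
For every $t\in[a,c]$ we have $M_{c,j}\le2\xi_{t,j}+2\omega_{c,j}^2$. Expand $W^\top\gamma_c$ as a sum over rows and choose $t$ separately for each row. Using $W^\top\gamma_c\le w_c$, we get
$$\sum_{(c,j)\text{ calm}}M_{c,j}(W^\top\gamma_c)_j\le2V+2\sum_i\ \sum_{c\le\tau:\,a\ge1}\gamma_{c,i}\min_{a\le t\le c}(W\xi_t)_i .\tag{9}$$

To bound the last sum, fix a row and a length. The intervals $[a,c]$ are then disjoint. We have $\gamma\le2\gamma'+2\gamma''$, where $\gamma'$ and $\gamma''$ are defined like $\gamma$ from $y'$ and $y''$.

- If $\gamma'_{c,i}>0$, let $t$ be the last bid in $[a,c]$. Then $\gamma'_{c,i}\le u_{t-1,i}$. Step 4 and (3) give $u_{t-1,i}(W\xi_t)_i\le4$. These terms total $O(L/\eta)$.
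- If $\gamma''_{c,i}>0$, then $y''_{t,i}>0$ for some $t\in[a,c]$, and Lemma 2(b) gives $(W\xi_t)_i\lesssim L^2/\eta$. Also $e^{s_i}\le u_{c,i}$ on $[a,c]$, so $\gamma''_{c,i}\le4(\operatorname{osc}_{[a,c]}e^{s_i/2})^2$. By Lemma 1(c), these terms total $O(L^2Q_i/\eta)$.

So the right side of (9) is $O(V+L^3\mathcal R/\eta)$. By (7) and (8), the calm blocks of columns total $O(L^5\mathcal S+\mathcal R/(L\eta))=O(\Phi/L)$.

Altogether, the sum in (6) is $O(\Phi/L+rL^8)$. The lemma follows because $L\ge L_0$. ∎

**Lemma 4.** *The generic algorithm returns a valid certificate or a valid approximate solution.*

**Proof.** Suppose it returns in step 6, and write $u=u_\tau$. We check the three properties of a certificate.

First, $z^C\ge0$. It suffices to show $Y_i\ge(u_i-4^{-L})/(40\eta)$ for each covering row. The bids sum to at least $(\min\{u_i,1\}-4^{-L})/\eta$, which settles the case $u_i\le4$. If $u_i\ge8$, the level has exceeded $\ln(u_i/2)$, rising by at most $3\eta$ per round. So it was above $\ln(u_i/4)$ in at least $(\ln2)/(3\eta)$ rounds. Each of these has $y_{t,i}\ge u_i/8$, which gives the bound.

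Second, $C^\top z^C\le P^\top z^P$. By Lemma 1(b), the inputs to any one column tracker sum to at most $3L^2+1$. The scales of successive trackers at least double. With (5), this gives $\sum_th_{t,j}\lesssim L^2w_{\tau,j}/\alpha$. So by (2),
$$C^\top Y^C-P^\top Y^P\le L^9(P^\top u^P+C^\top u^C).$$
By (1) and $u^P\ge\mathbf 1$, we also have $4^{-L}C^\top\mathbf 1\le P^\top u^P$. Adding $L^9$ times this inequality proves the claim.

Third, $\|z^C\|_1>\|z^P\|_1$. Lemma 1(c) gives $\|u\|_1\lesssim\mathcal R$ and $\|v_\tau\|_1\le n+O(\mathcal S)$. The stopping condition therefore implies $\Phi\ge(\mathcal R+\mathcal S)/\alpha=\Omega(rL^{12})$. Also $L^9\|u\|_1\lesssim\Phi/L$. By Lemma 3,
$$\|z^C\|_1-\|z^P\|_1\ge\Phi/2-O(rL^{11})-2L^9\|u\|_1\ge\Phi/2-O(\Phi/L)>0 .$$

Now suppose the algorithm reaches step 7, and fix a row. By Lemma 1(b) and (5), its violations in active rounds sum to at most $(3L^2+1)/\eta+1$. In a waiting round its violation is at most 1 if it bids, and negative otherwise. So $\sum_tg_{t,i}\le O(L^{12})\le\epsilon T/10$.

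The average $\bar x$ of the $x_t$ therefore satisfies $P\bar x\le(1+\epsilon/10)\mathbf 1$ and $C\bar x\ge(1-\epsilon/10)\mathbf 1$. The returned vector meets every covering constraint, and each packing row is at most $\epsilon/2+(1+\epsilon/10)/(1-\epsilon/10)\le1+\epsilon$. ∎

**Corollary 1.** *Approximate mixed packing and covering can be solved in $\tilde O(1/\epsilon)$ rounds, each estimating $O(1)$ sums per line to the accuracy stated in Figure 1 and Definition 2.*

With exact sums, each round takes $\tilde O(N+r)$ work and polylogarithmic parallel time, which is the rate obtained for pure problems in [13]. The next section exploits the fact that only an $O(1/\ell)$ fraction of the rounds need precision of order $1/\ell$.

## 3. Quantum Algorithm

We use the adjacency-list model, as in [6]. The number of non-zeros in each line is known. A query returns the position and value of the $k$-th non-zero of a given line, and may be made in superposition. Working memory is written classically and can be read in superposition. As in [25], we count arithmetic operations, including exponentials, at unit cost.

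We need two known tools.

- **Search** [9, 14]. Suppose each of $d$ items can be examined in $\tilde O(1)$ time. All $k$ items with a given property can be found in $\tilde O(\sqrt{d(k+1)})$ time, without knowing $k$. A largest or smallest item can be found in $\tilde O(\sqrt d)$ time.
- **Mean estimation** [16, Theorem 1.1 and Remark 1.2]. Given a procedure that samples a real random variable $X$ in $\tilde O(1)$ time, and an integer $q\ge1$, one can estimate $\mathbb EX$ within $\sqrt{\operatorname{Var}X}/q$ in $\tilde O(q)$ time. No bound on the variance need be known.

By repetition, we make each call fail with probability at most $2^{-5L}$. There will be $O(rT)\le2^{4L}$ calls. So all succeed with probability at least $1-2^{-L}$, and we assume below that they do.

Preprocessing takes $O(1)$ searches for an extreme value per line. By Cauchy–Schwarz this costs $\tilde O(r+\sqrt{Nr})$. Entries of discarded rows stay in the column lists and are treated as zero, with $0/0=0$.

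Step 0 has the same cost. Indeed, if $A$ is a sum of $d$ non-negative terms, then $d$ times a uniformly random term has mean $A$ and variance at most $dA^2$. Mean estimation with $q=\lceil3\sqrt d\rceil$ finds $A$ within $A/3$. Multiplying by $3/2$ gives a rough estimate.

All later estimates use importance sampling. In round $c$, define the *mass* of entry $(i,j)$ by
$$\mu_{ij}=\max_{0\le t<c}\ \frac{u_{t,i}W_{ij}v_{t,j}}{w_{t,j}}.$$
We record the $O(L)$ changes of each cap and scale, so any one mass can be computed in $\tilde O(1)$ time. An entry is *heavy* if $\mu_{ij}>\epsilon$. Each line keeps its heavy entries in a balanced tree that stores the total mass of every subtree.

**Lemma 5.** *The total mass is always $\tilde O(r)$. All trees can be maintained in total time $\tilde O(r+\sqrt{Nr/\epsilon})$.*

**Proof.** During a period in which $w_j$ is constant, $u_{t,i}W_{ij}v_{t,j}/w_{t,j}$ does not decrease. At the end of the period, its sum over $i$ is at most $v_{t,j}$ by (2). There are $O(L)$ periods, so column $j$ has mass $O(Lv_{\tau,j})$. Lemma 2 gives the first claim.

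The mass $\mu_{ij}$ changes only when $u_i$ or $v_j$ does. We search each line for all its heavy entries before round 1, and again after each round in which its cap changes. For every entry found, we update both its row's tree and its column's tree.

A line with $d$ entries and final mass $R$ is searched $O(L)$ times and has at most $\min\{d,R/\epsilon\}$ heavy entries. It therefore costs $\tilde O(1+\sqrt{d(1+R/\epsilon)})$. Sum over the lines using Cauchy–Schwarz. ∎

**Lemma 6.** *Consider a line with $d$ entries, of masses $\mu_k$ summing to $R$. Let $\zeta_k$ be numbers, each computable in $\tilde O(1)$ time and zero when $\mu_k=0$. For any $q\ge1$, we can estimate $\sum_k\zeta_k$ within*
$$\frac1q\sqrt{\frac1{1+R}\sum_k\frac{\zeta_k^2}{\mu_k}}$$
*in time $\tilde O\big(q\,(1+R+\sqrt{\epsilon d(1+R)})\big)$. In particular, if $|\zeta_k|\le M\mu_k$ for all $k$, the error is at most $M/q$.*

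**Proof.** Assume $d\ge1$. Let $Z$ be $\epsilon d$ plus the mass of the line's heavy entries. Then $Z$ is known and $Z\le\epsilon d+R$.

With probability $\epsilon d/Z$, pick a uniformly random entry. Otherwise use the tree to pick a heavy entry in proportion to its mass. Entry $k$ is picked with a probability $\pi_k\ge\mu_k/Z$ that can be computed in $\tilde O(1)$ time. The variable $\zeta_k/\pi_k$ has mean $\sum_k\zeta_k$ and variance at most $Z\sum_k\zeta_k^2/\mu_k$.

First apply mean estimation with $\zeta=\mu$ and parameter $\lceil\sqrt Z\rceil$. This gives $\hat R$ with $|\hat R-R|\le\sqrt R\le(1+R)/2$. So $R'=2(1+\hat R)$ lies between $1+R$ and $3(1+R)$. Now apply mean estimation to the given $\zeta$ with parameter $\lceil q\sqrt{ZR'}\rceil$. ∎

**Lemma 7.** *Every estimate required in round $c$ can be obtained from Lemma 6 with $q=O(L\ell)$. Thus the quantum algorithm is an instance of the generic algorithm.*

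**Proof.** By (2), Lemma 2 and $v\ge\mathbf 1$,
$$u_{t-1,i}W_{ij}\xi_{t,j}\le\mu_{ij}\quad(1\le t\le c),\qquad u_{c,i}W_{ij}\le2w_{c-1,j}\mu_{ij}.\tag{10}$$
We store all $x_t$, all $y_t$, and their prefix sums. Each term $\zeta$ below is then computable in $\tilde O(1)$ time.

*The test in step 4.* Here $\zeta_j=u_{c-1,i}W_{ij}x_{c,j}\le\mu_{ij}$, so $q=1$ suffices.

*The rough estimate in step 5.* Let $A=(W^\top u_c)_j$ and $\zeta_i=u_{c,i}W_{ij}$. By (10) and (2), the error is at most $2w_{c-1,j}/q\le8A/q$. Take $q=24$ and multiply the result by $3/2$.

*The sums $\phi_c,\bar\phi_c$ for row $i$.* They are zero if the row is waiting. Otherwise each has terms $\zeta_j=W_{ij}\Delta_j$, where $\Delta_j$ is an average of differences $x_{t,j}-x_{a,j}$ with $a<t\le c$. In these differences, a vector $x_{t'}$ is replaced by zero if $t'=0$ or the row is waiting in round $t'$.

In active rounds $u_{t-1,i}\ge1$, so (10) gives $W_{ij}\xi_{t,j}\le\mu_{ij}$. Hence $|\zeta_j|\le\mu_{ij}$. If the row is active in round $a$, the definition of $\delta$ also gives $\zeta_j^2\le2\mu_{ij}W_{ij}\delta_{c,j}$. In every case the error is at most $\sqrt2\,\theta_{c,i}/q$.

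*The sums $\phi_c,\bar\phi_c$ for column $j$.* Each has terms $\zeta_i=-\chi_iW_{ij}\Delta_i$ with $\Delta_i^2\le u_{c,i}\gamma_{c,i}$. By (10), $\zeta_i^2\le2w_{c,j}\mu_{ij}W_{ij}\gamma_{c,i}$. The error is at most $\sqrt2\,\theta_{c,j}/q$.

In the last two cases, $q=6L\ell$ meets Definition 2. The algorithm never needs to compute the tolerances. ∎

**Corollary 2 (main result).** *There is a quantum algorithm that, with probability at least $1-\epsilon/r$, solves approximate mixed packing and covering in time*
$$\tilde O\big(\sqrt{Nr/\epsilon}+r/\epsilon\big),$$
*whatever the magnitudes of the coefficients. The solution or certificate is output as a classical vector.*

**Proof.** Correctness follows from Lemmas 4 and 7.

Summed over the lines, $d$ totals at most $2N$, and $1+R$ totals $\tilde O(r)$ by Lemma 5. By Lemmas 6 and 7 and Cauchy–Schwarz, round $c$ costs $\tilde O(\ell\,(r+\sqrt{\epsilon Nr}))$. At most $T/\ell$ blocks have length $\ell$, so the lengths sum to at most $2LT=\tilde O(1/\epsilon)$. All rounds together therefore cost $\tilde O(r/\epsilon+\sqrt{Nr/\epsilon})$.

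Preprocessing and the trees fit within this bound. If a failed call makes the algorithm exceed the bound, we abort. ∎

## 4. Lower Bound

We use the following case of Ambainis's adversary theorem [2]. Let $X_0$ and $X_1$ be disjoint sets of bit strings. Suppose each member of $X_0$ is at Hamming distance 1 from at least $k_0$ members of $X_1$, and each member of $X_1$ is at distance 1 from at least $k_1$ members of $X_0$. Then distinguishing $X_0$ from $X_1$ with probability $2/3$ takes $\Omega(\sqrt{k_0k_1})$ quantum queries.

**Lemma 8.** *Let $16\le r\le N\le r^2$ and $\epsilon\le1/30$. Consider feasible instances with at most $r$ lines and at most $N$ non-zeros. Solving them with probability $2/3$ takes $\Omega(\min\{N,\sqrt{Nr/\epsilon}\})$ quantum queries, and $\Omega(N)$ classical queries.*

**Proof.** Put
$$p=2\lfloor r/16\rfloor,\qquad d=\min\{p,\lfloor N/(4p)\rfloor\},\qquad k=\min\{\lfloor1/(30\epsilon)\rfloor,\lfloor d/2\rfloor\}.$$
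Then $p=\Theta(r)$, $pd=\Theta(N)$, $d\ge2$ and $k\ge1$.

Let $B$ be a $p\times d$ zero-one matrix whose row sums $|B_i|$ all lie in $\{k,k+1\}$. Consider the equations
$$x'_j=1\quad(1\le j\le d),\qquad x_i+\sum_j\Big(B_{ij}+\frac1{100d}\Big)x'_j=k+2\quad(1\le i\le p).$$
Write each equation as one packing and one covering constraint. The instance is feasible. It has $3(p+d)\le r$ lines and $2(pd+p+d)\le4pd\le N$ non-zeros. Its non-zero pattern does not depend on $B$, so a query to it can be answered with $O(1)$ queries to $B$.

Since $\epsilon(k+2)\le1/10$, every approximate solution has $x_i$ within $0.11$ of $k+2-|B_i|$. So it reveals every row sum of $B$.

Let $X_0$ consist of the matrices with exactly $p/2$ rows of sum $k+1$, and $X_1$ of those with exactly $p/2+1$ such rows. We may take $k_0=p(d-k)/2\ge pd/4$ and $k_1=pk/2$. The adversary bound is
$$\Omega(p\sqrt{dk})=\Omega\big(\min\{N,\sqrt{Nr/\epsilon}\}\big).$$

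Classically, fix a member of $X_0$. Flipping any one of $k_0$ bits changes the answer, so each of these bits must be queried with probability at least $1/3$. This takes $\Omega(N)$ queries. ∎

If $\epsilon\ge r/N$, the first term in Corollary 2 dominates. If $\epsilon<r/N$, reading the whole input takes $O(N)$ queries. This proves the following.

**Corollary 3.** *For the parameters of Lemma 8, the quantum query complexity of approximate mixed packing and covering is $\tilde\Theta(\min\{N,\sqrt{Nr/\epsilon}\})$. For $\epsilon\ge r/N$, its quantum time complexity is $\tilde\Theta(\sqrt{Nr/\epsilon})$.*

## 5. From Feasibility to Optimization

Let $\lambda^*=\min\{\lambda: Px\le\lambda\mathbf 1,\ Cx\ge\mathbf 1,\ x\ge0\}$, and assume $0<\lambda^*<\infty$. We use binary search as in [25], from a starting estimate that is cheap to compute quantumly.

**Corollary 4.** *A feasible pair $(\lambda,x)$ with $\lambda\le(1+\epsilon)\lambda^*$ can be found with high probability in quantum time $\tilde O(\sqrt{Nr/\epsilon}+r/\epsilon)$.*

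**Proof.** One search per line computes
$$\lambda_0=\max_i\ \min_{j:\,C_{ij}>0}\ \kappa_j/C_{ij}.$$
Satisfying each covering row by its minimizing column shows that $\lambda^*\le m\lambda_0$. In any solution, each covering row has a term $C_{ij}x_j\ge1/n$, and $\lambda\ge\kappa_jx_j$. Hence $\lambda^*\ge\lambda_0/n$.

Binary search over the powers of $1+\epsilon/3$ spanning this range takes $O(L)$ calls to Corollary 2, each with accuracy $\epsilon/3$. It ends with a solution of value at most $(1+\epsilon/3)^2\lambda^*\le(1+\epsilon)\lambda^*$. ∎

Pure covering is the case of a single packing row. Pure packing is, after rescaling the solution, the case of a single covering row.

## 6. Examples

### 6.1 Non-negative Linear Equations

The tomography example in [25] asks for $x\ge0$ with $\mathbf 1\le Ax\le(1+\epsilon)\mathbf 1$, where $A\ge0$. This is the case $P=C=A$.

For a dense $n\times n$ matrix, Corollary 2 gives time $\tilde O(n^{3/2}/\sqrt\epsilon+n/\epsilon)$. In $\tilde O(n^2)$ time, about what it takes to read $A$, the algorithm reaches accuracy $\epsilon=1/n$. The instances in Lemma 8 are systems of equations of this kind, so the lower bound already holds here.

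### 6.2 Fractional Domination

Given a graph $(V,E)$ with positive vertex costs, we seek the cheapest non-negative vertex weights such that the weight of each closed neighborhood lies between prescribed positive bounds. After a binary search on the budget, this is a mixed problem with $r=O(|V|)$ and $N=O(|V|+|E|)$.

Each budget is tested to relative error $\epsilon$ in time $\tilde O(\sqrt{|V||E|/\epsilon}+|V|/\epsilon)$. Without the upper bounds, Corollary 4 finds a near-optimal fractional dominating set in the same time, for arbitrary costs and degrees.

## 7. Final Remarks

The sublinear bound needs a quantum computer with quantum-readable memory; by Lemma 8, no classical algorithm can attain it. We have made no attempt to reduce the logarithmic factors, which are large.

Our bounds are tight in terms of $m+n$, but the hard instances are nearly square. Can $m+n$ be replaced by $\min\{m,n\}$ when the output may be sparse or implicit? That would give a speedup for matching problems, where $n$ is comparable to $N$.

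For $\epsilon<r/N$ the query complexity is $\Theta(N)$, while our running time is $\tilde O(r/\epsilon)$. The time complexity in this range remains open.
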